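\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\WMG}{\textsf{WMG}\xspace}
\newcommand{\SSP}{\textsc{SSP}\xspace}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Hardness of dimension and codimension\\ of simple games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent
This note gives a short, self-contained proof of the hardness results of Kurz,
Molinero, Olsen and Serna on simple games. For fixed $d_1\ge2$ and $d_2\ge1$, it
is co-NP-hard, hence NP-hard under Turing reductions, to decide whether an
intersection of $d_1$ weighted majority games is a union of $d_2$ such games, and
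vice versa. When $d_2<d_1$, the same holds for rewriting a union as a union. One
inequality between four coalitions gives both lower bounds that the reduction
needs. We also correct the codimension stated for the original reduction, and
cover the values of $d_2$ that it misses.

\medskip

\noindent
\textbf{Keywords:} Simple games, Weighted majority games, Dimension, Codimension,
Computational complexity\\
\textbf{MSC:} 91B12, 91A12, 68Q17
\end{abstract}

\section{Introduction and preliminaries}

We deal with the problem of rewriting a union or an intersection of weighted
majority games with a prescribed number of components. The relevant parameters
are the dimension, due to Taylor and Zwicker~\cite{TaZw99}, and the codimension,
due to Freixas and Marciniak~\cite{FM10}.

A \emph{simple game} $\Gamma=(N,\cW)$ consists of a finite set $N$ of
\emph{players} and a family $\cW$ of subsets of $N$ that is closed under taking
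supersets. A \emph{coalition} $S\subseteq N$ \emph{wins} if $S\in\cW$ and
\emph{loses} otherwise. Unions and intersections of games on $N$ are those of
their winning families. A coalition $S$ wins in the \emph{dual} game $\Gamma^*$
when $N\setminus S$ loses in $\Gamma$.

Given a real quota $q\ge0$ and real weights $w_p\ge0$, the \emph{weighted
majority game} (\WMG) $[q;w]$ is won by the coalitions $S$ with
$w(S):=\sum_{p\in S}w_p\ge q$. In the input of a problem, quotas and weights are
integers written in binary. We write $\chi_Y$ for the weights that are $1$ on $Y$
and $0$ elsewhere.

The \emph{dimension} $\dim(\Gamma)$ is the smallest positive number of \WMG{}s
with intersection $\Gamma$, and the \emph{codimension} $\codim(\Gamma)$ is the
smallest positive number with union $\Gamma$. Since components may be repeated,
every larger number can be used as well.

De\u{\i}neko and Woeginger~\cite{DeWo06} proved that it is hard to decide whether
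an intersection of \WMG{}s can be shortened. Kurz, Molinero, Olsen and
Serna~\cite[Propositions 2 and 3]{KMOS16} stated the corresponding results for
unions and for passing from one form to the other. These are
Theorem~\ref{thm:main} below, and we know of no later proof. Their argument takes
the dimension of an auxiliary game from~\cite{FM10} and transfers it to the game
of the reduction. For the codimension, it applies to the dual game a theorem of
Freixas and Puente~\cite{FP01} on compositions of unanimity games. We replace all
of these steps by inequality~\eqref{eq:key}, applied directly to the game of the
reduction. The only outside fact in our proof of Theorem~\ref{thm:main} is the
NP-hardness of Subset Sum. Remarks~\ref{rem:correct} and~\ref{rem:sense} compare
our statements with those of~\cite{KMOS16}.

The tools themselves are old. Letting a small game break the ties of a Subset Sum
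instance is the idea of~\cite{DeWo06,KMOS16}. Inequality~\eqref{eq:key} is a
trading argument in the sense of~\cite{TaZw99}, see also~\cite[Lemma 2]{KoWe20},
and its use with the pigeonhole principle is
standard~\cite[Observation 1]{KuNa16}. Choosing coalitions by a parity check goes
back at least to~\cite[Theorem 1.7.5]{TaZw99}, see~\cite[Section 3]{OlKuMo16}. We
also need the following known fact~\cite{FM10,KMOS16}.

\begin{lemma}\label{lem:dual}
Duality turns an intersection of $k$ \WMG{}s into a union of $k$ \WMG{}s and
conversely, in polynomial time for integer data. Hence
$\codim(\Gamma^*)=\dim(\Gamma)$ and $\dim(\Gamma^*)=\codim(\Gamma)$.
\end{lemma}

\begin{proof}
Duality is an involution that exchanges $\cap$ and $\cup$. A coalition $S$ wins
in $[q;w]^*$ iff $w(S)>w(N)-q$. So $[q;w]^*$ has weights $w$ and quota
$\max\{0,w(N)-q+\varepsilon\}$ for small $\varepsilon>0$, and $\varepsilon=1$
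serves for integer data.
\end{proof}

\section{Computational complexity of changing the representation}

We begin with the game that will break the ties.

\begin{example}\label{ex:grid}
Let $d,m\ge2$. Consider the grid of \emph{cells} $E=\{1,\ldots,d\}\times\ZZ_m$,
with \emph{rows} $R_i=\{i\}\times\ZZ_m$. A set of cells wins in the \emph{grid
game}
\[
 [1;\chi_{R_1}]\cap\ldots\cap[1;\chi_{R_d}]
\]
when it meets every row. Games of this kind were studied in~\cite{FP01,FM10}, and
the case $m=2$ is the one used in~\cite{KMOS16}.
\end{example}

An instance $I=(b;a_1,\ldots,a_n)$ of the NP-hard \emph{Subset Sum Problem}
(\SSP)~\cite{GaJo79} is a list of nonnegative integers. It is a yes instance if
some set $X$ of the \emph{items} $1,\ldots,n$ has $\sum_{k\in X}a_k=b$. Our
players are the items and the cells, and $a(S)$ denotes the sum of $a_k$ over the
items $k$ of a coalition $S$.

Put $M=dm$. For a quota $1\le q\le M$ and nonnegative weights $u$ on $E$ with
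$u(E)\le M$, let $\langle q;u\rangle$ be the \WMG
$[Mb+q;\,Ma_1,\ldots,Ma_n,\,u]$. A coalition weighs at least $Mb+M$ if $a(S)>b$,
and at most $Mb$ if $a(S)<b$. Therefore
\begin{equation}\label{eq:tie}
 S\text{ wins in }\langle q;u\rangle
 \iff a(S)>b,\ \text{ or }\ a(S)=b\text{ and }u(S\cap E)\ge q.
\end{equation}
Define
\[
 \Gamma(I,d,m)=\langle1;\chi_{R_1}\rangle\cap\ldots\cap\langle1;\chi_{R_d}\rangle .
\]
In this game $S$ wins iff $a(S)>b$, or $a(S)=b$ and $S$ meets every row.

\begin{lemma}\label{lem:red}
Let $d,m\ge2$ and $\Gamma=\Gamma(I,d,m)$. For a no instance $I$, the game
$\Gamma$ is a \WMG. For a yes instance, $\dim(\Gamma)=d$ and
$\codim(\Gamma)=m^{d-1}$.
\end{lemma}

\begin{proof}
For a no instance $a(S)=b$ never occurs, so $\Gamma=\langle1;\chi_{R_1}\rangle$
by~\eqref{eq:tie}.

For a yes instance, fix a set $X$ of items with $a(X)=b$. For $t\in\ZZ_m^d$ and
$1\le i\le d$,
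\[
 W_t=X\cup\{(1,t_1),\ldots,(d,t_d)\}\ \text{ wins},\qquad
 L_i=X\cup(E\setminus R_i)\ \text{ loses}.
\]
If $s,t\in\ZZ_m^d$ differ in both of two positions $i\ne j$, then all nonnegative
weights $w$ satisfy
\begin{equation}\label{eq:key}
 w(W_s)+w(W_t)\le w(L_i)+w(L_j).
\end{equation}
Indeed, the right side counts the cells of $R_i\cup R_j$ once and all other
players of $X\cup E$ twice, and the left side counts no player more often. So
there is no \WMG in which $W_s,W_t$ win and $L_i,L_j$ lose.

Suppose that $\Gamma$ is an intersection of fewer than $d$ \WMG{}s. Then two
coalitions $L_i,L_j$ lose in the same component. But $W_{(0,\ldots,0)}$ and
$W_{(1,\ldots,1)}$ win in every component, contradicting~\eqref{eq:key}.

Suppose that $\Gamma$ is a union of fewer than $m^{d-1}$ \WMG{}s. Among the
$m^{d-1}$ vectors with coordinate sum $0$ in $\ZZ_m$, there are then $s\ne t$
such that $W_s,W_t$ win in the same component. Having equal sums, $s$ and $t$
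differ in at least two positions $i,j$. But $L_i$ and $L_j$ lose in every
component, contradicting~\eqref{eq:key}.

Both bounds are attained. For the dimension this is the definition of $\Gamma$.
For the codimension, let $T$ range over the $m^{d-1}$ sets consisting of one cell
from each of $R_1,\ldots,R_{d-1}$. The weights $u_T=m\chi_T+\chi_{R_d}$ sum to
$M$, and a set of cells omits less than $m$ of this weight iff it contains $T$
and meets $R_d$. By~\eqref{eq:tie}, $\Gamma=\bigcup_T\langle M-m+1;u_T\rangle$.
\end{proof}

The hardness results follow at once. They do not need the last paragraph of the
proof.

\begin{theorem}\label{thm:main}
Fix integers $d_1\ge2$ and $d_2\ge1$. The following questions about $d_1$ given
\WMG{}s are co-NP-hard under many-one reductions, and so NP-hard under Turing
reductions.
\begin{enumerate}
\item[(a)] Is their intersection (union) a union (intersection) of $d_2$ \WMG{}s?
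\item[(b)] For $d_2<d_1$: is their union (intersection) a union (intersection) of
$d_2$ \WMG{}s?
\end{enumerate}
\end{theorem}

\begin{proof}
Given $I$, let $\Gamma=\Gamma(I,d_1,d_2+1)$. In polynomial time we write $\Gamma$
as an intersection and, by Lemma~\ref{lem:dual}, $\Gamma^*$ as a union of $d_1$
\WMG{}s. Now apply Lemmas~\ref{lem:dual} and~\ref{lem:red}. If $I$ is a no
instance, both games are \WMG{}s and every answer is yes. If $I$ is a yes
instance, then $\codim(\Gamma)=\dim(\Gamma^*)\ge d_2+1$ and
$\dim(\Gamma)=\codim(\Gamma^*)\ge d_1$, so every answer is no.
\end{proof}

The range of parameters cannot be enlarged: for $d_1=1$ in (a), and for
$d_2\ge d_1$ in (b), the answer is always yes. Taking $d_1=2$ and $d_2=1$ shows
that testing weightedness, computing the dimension and computing the codimension
are NP-hard under Turing reductions, already for a union or an intersection of
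two \WMG{}s.

\begin{remark}\label{rem:correct}
The game of~\cite[Lemma 3]{KMOS16} has the same winning coalitions as
$\Gamma(I,d,2)$. Its codimension on yes instances is stated there as $2^d$, but
the correct value is $2^{d-1}$. For example, for $I=(1;1)$ and $d=2$ that game is
\[
 [4;3,1,1,0,0]\cap[4;3,0,0,1,1]=[5;2,2,0,1,1]\cup[5;2,0,2,1,1].
\]
Rows of length two therefore prove (a) only for $d_2<2^{d_1-1}$, which is why we
let $m$ vary. (Unions of two \WMG{}s with arbitrarily large dimension are known,
see for instance~\cite[Proposition 3.6]{Ku20}.) Also,
\cite[Proposition 3]{KMOS16} as printed allows the trivial case $d_1=1$, which
has to be excluded.
\end{remark}

\begin{remark}\label{rem:sense}
The reduction of~\cite{KMOS16} also sends yes instances of \SSP to negative
answers, so its NP-hardness is of the same kind as ours. For $d_2=1$, many-one
NP-hardness would imply $\mathrm{NP}=\text{co-NP}$, because these problems lie in
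co-NP. Indeed, by scaling, a game is a \WMG iff the following linear system is
feasible: $q,w\ge0$, $w(S)\ge q$ for winning $S$, and $w(S)\le q-1$ for losing
$S$. If it is infeasible, Helly's theorem gives an infeasible subsystem of at
most $|N|+2$ inequalities, which can be guessed and then checked by linear
programming.
\end{remark}

The two remaining propositions of~\cite{KMOS16} take a few lines each.

\begin{proposition}
For every $d\ge2$ there is an intersection (union) of $d$ \WMG{}s on $2d$
players, with weights $0$ and $1$, whose codimension (dimension) is $2^{d-1}$.
Hence converting either form into the other takes, in the worst case, time
exponential in the number of players.
\end{proposition}

\begin{proof}
The grid game of Example~\ref{ex:grid} with $m=2$ is $\Gamma(I,d,2)$ for the yes
instance with no items and $b=0$. By Lemma~\ref{lem:red} it has dimension $d$ and
codimension $2^{d-1}$, so a conversion must output at least $2^{d-1}$ games. Its
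dual settles the other direction.
\end{proof}

The last one concerns the equivalence of two representations, a problem studied
for intersections by Elkind \emph{et al.}~\cite{EGGW08}.

\begin{proposition}
It is co-NP-complete to decide whether two unions of \WMG{}s, with arbitrarily
many components, define the same game. This remains true for weights in
$\{0,1\}$.
\end{proposition}

\begin{proof}
A coalition that wins in just one of the unions certifies a negative answer. For
hardness, take an instance of the NP-hard Independent Set problem~\cite{GaJo79}:
a graph on $V$ with at least one edge, and an integer $k\ge1$. Let $\Gamma$ be
the union of the games $[2;\chi_e]$ over all edges $e\subseteq V$. Then
$\Gamma=\Gamma\cup[k;\chi_V]$ iff every set of $k$ vertices contains an edge,
that is, iff there is no independent set of size $k$.
\end{proof}

\section{Future work}

By Theorem~\ref{thm:main} and Remark~\ref{rem:sense}, the problems considered
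there are co-NP-complete when $d_2=1$. Our argument does not decide whether they
stay in co-NP for fixed $d_1$ and $d_2\ge2$. It also relies on weights written in
binary, and it would be interesting to know the complexity of the same problems
for weights written in unary.

\end{document}
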